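# The Price of Additive Fusion in Multi-Domain Regression with Bounded Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a label is observed together with each of two domains, but never with both, Michaeli, Eldar and Sapiro showed that the best additive predictor is minimax-optimal. Their uncertainty set ignores the range of the label. We determine how much can be gained by using it. For labels in $[-1,1]^N$, the additive predictor secures at least a fraction $\frac23(1-r)$ of the reduction in mean square error that any predictor can guarantee, where $r$ is the maximal correlation between the domains. This constant is best possible for every $r$. For binary labels, the bound also covers predictors that know all three pairwise distributions. If one domain takes $m$ values, the best constant is $(2m-1)/m^2$. For any number of independent domains, it is at least $1/3$. The main tool is a sharp inequality for the additive part of a clipped sum of two dependent random variables.

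**Keywords:** partial knowledge, multi-domain regression, minimax estimation, maximal correlation, additive models.

## 1. Introduction

Predictors that fuse several sources must often be trained without a single complete example. An audio-visual classifier, for instance, may have to be built from labeled recordings, labeled images and unlabeled videos. However large these collections are, they reveal only the pairwise distributions of the two measurements $X_1,X_2$ and the label $Y$.

Michaeli, Eldar and Sapiro [11] proposed a worst-case design for this situation. They fixed the two single-domain regression functions, the distribution of $(X_1,X_2)$ and the second moment of $Y$. They then proved that the worst-case mean square error (MSE) is minimized by the best predictor of the form $\varphi(X_1)+\psi(X_2)$.

In both of their applications, however, more is known about the label: it is a normalized image in one and a class indicator in the other. A bound on $Y$ rules out many of the distributions against which the additive predictor guards, and may rule out all but one. How much better can a predictor do by using this bound?

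In this paper we answer this question for labels in a box, when both labeled sets are large. We measure a predictor by the reduction in MSE that it guarantees relative to predicting the center of the box. The additive predictor always achieves a fraction $\frac23(1-r)$ of the optimal reduction, where $r$ is the maximal correlation of $X_1$ and $X_2$. Thus, for independent domains, no method improves on its guarantee by more than a factor $3/2$. Conversely, for every $r$ we construct a balanced binary label that can be predicted without error from unpaired data, while the fraction of its variance explained by the additive predictor is arbitrarily close to $\frac23(1-r)$. Since $r$ depends only on the distribution of the unlabeled data, the room for improvement is bounded before any label is seen.

The closest earlier work is that of Farnia, Razaviyayn, Kannan and Tse [3]. They sought the least informative distribution with given pairwise marginals and a binary label. They bounded its label–feature correlation from below by additive regression, characterized the case of equality, and gave an example in which the inequality is strict. Razaviyayn, Farnia and Tse [13] built a classifier on this bound, and noted that its approximation guarantee is lost outside the case of equality. Farnia and Tse [4], extending Grünwald and Dawid [8], characterized minimax rules for general losses by duality. These works describe the optimal rule and tell us when it is additive. To our knowledge, the ratio between the two guarantees has not previously been bounded.

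Our main inequality is related to two other lines of work. For the sign of a difference of two independent variables, it is essentially contained in the variance bounds of Birnbaum and Klose [1] for the Mann–Whitney statistic. The present problem requires dependent variables, and a clipped difference in place of the sign. For many domains, the analogous statement on the uniform Boolean cube is the theorem of Gotsman and Linial [7] that a halfspace has at least half of its energy in degrees zero and one. Fang and Wang [5] recently raised this to $0.551$. We obtain $1/3$ under every product distribution, and show that no constant above $1/2$ holds in that generality.

Sections 2 and 3 describe the setting and reduce the problem to an inequality for clipped additive functions. Section 4 treats two domains, and Section 5 treats many independent domains. The proofs of the bounds are given in the appendices.

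## 2. Problem Formulation

Let $X=(X_1,X_2)$ have a known distribution, and let $Y$ take values in $\mathbb R^N$. For square-integrable functions of $X$ we write $\langle f,g\rangle=\mathbb E[f^Tg]$ and $\|f\|^2=\langle f,f\rangle$. A function is *additive* if it has the form $\varphi(X_1)+\psi(X_2)$ with square-integrable terms. The orthogonal projection onto the closure of the additive functions is denoted by $\Pi$. The clipping function

$$T(x)=\max\{-1,\min\{1,x\}\}$$

acts on vectors entry by entry.

The *maximal correlation* $r\in[0,1]$ of $X_1$ and $X_2$ [14] is the smallest nonnegative number such that

$$\operatorname{Cov}(\varphi(X_1),\psi(X_2))\le r\sqrt{\operatorname{Var}\varphi(X_1)\,\operatorname{Var}\psi(X_2)}$$

for all scalar square-integrable $\varphi$ and $\psi$. It vanishes exactly when the domains are independent.

We assume that the labeled sets determine

$$\mathbb E[Y|X_1],\qquad \mathbb E[Y|X_2],\qquad c=\mathbb E[Y^TY].$$

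Let $\mathcal F$ be the set of distributions of $(X,Y)$ that agree with these quantities and with the distribution of $X$. This is the uncertainty set of [11] when the single-domain predictors are unrestricted. Let $\mathcal F_{\rm b}\subseteq\mathcal F$ consist of the distributions under which $Y\in[-1,1]^N$. We assume that $\mathcal F_{\rm b}$ is nonempty.

When $N=1$ and $c=1$, the label is binary, $Y=\pm1$, and its conditional mean determines its conditional distribution. In this case $\mathcal F_{\rm b}$ is exactly the set of distributions with the given three pairwise marginals. It therefore captures everything that unpaired data can reveal.

## 3. Estimation Theoretic Formulation

Define the *guaranteed gain* of a predictor $\rho$ by

$$G(\rho)=c-\sup_{\mathcal F_{\rm b}}\mathbb E\big[(Y-\rho(X))^T(Y-\rho(X))\big].$$

Maximizing the gain is the same as minimizing the worst-case MSE. If $Y$ has mean zero, then $G(\rho)/c$ is the worst-case fraction of variance explained.

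### 3.1 The Additive Estimator

Two functions of $X$ have the same conditional means given $X_1$ and given $X_2$ if and only if their difference is orthogonal to every additive function. Hence

$$\rho_{\rm M}=\Pi\,\mathbb E[Y|X]$$

is the same for all distributions in $\mathcal F$. This is the estimator shown in [11, Section 4] to be minimax over $\mathcal F$. By orthogonality, its MSE equals $c-\|\rho_{\rm M}\|^2$ throughout $\mathcal F$. Its gain is therefore

$$G_{\rm M}=\|\rho_{\rm M}\|^2 .$$

### 3.2 The Minimax Estimator for Bounded Labels

Let $G_*=\sup_\rho G(\rho)$. The regression function of any distribution in $\mathcal F_{\rm b}$ belongs to the closed convex set

$$\mathcal K=\{f:\ f(X)\in[-1,1]^N,\ \Pi f=\rho_{\rm M}\}.$$

Let $\rho_*$ be the element of $\mathcal K$ of smallest norm. The following lemma is proved in Appendix A.

**Lemma 1 (Reduction to clipped additive functions).**

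1. The predictor $\rho_*$ is minimax over $\mathcal F_{\rm b}$, and $G_*=\|\rho_*\|^2$.
2. Let $\lambda>0$. If $\|\Pi T(g)\|^2\ge\lambda\|T(g)\|^2$ for every scalar additive $g$, then $G_{\rm M}\ge\lambda G_*$.
3. Suppose that $Y=\operatorname{sgn}g(X)$ under some distribution in $\mathcal F_{\rm b}$, where $g$ is scalar, additive and almost surely nonzero. Then this is the only distribution in $\mathcal F_{\rm b}$, and $G_*=1$.

The first claim is an instance of the maximum-entropy duality of [4, 8]. The third is the known fact that additive sets are determined by their marginals [6].

### 3.3 Goals

Since $\Pi\rho_*=\rho_{\rm M}$, the largest possible improvement in worst-case MSE over the additive estimator is

$$G_*-G_{\rm M}=\|\rho_*-\rho_{\rm M}\|^2 .$$

We wish to know how large this difference can be, and how small the ratio $G_{\rm M}/G_*$ can be.

## 4. Regression from Two Domains

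Our main result answers both questions in terms of $r$.

**Theorem 1 (The price of additive fusion).** *If $X_1$ and $X_2$ have maximal correlation $r$, then*

$$G_{\rm M}\ \ge\ \frac23(1-r)\,G_*,\qquad\text{and hence}\qquad G_*-G_{\rm M}\ \le\ \frac{1+2r}{3}\,c. \tag{1}$$

*For every $r\in[0,1]$ and $\varepsilon>0$, there are domains with maximal correlation $r$ and a label $Y=\pm1$ of mean zero such that $G_*=1$ and $G_{\rm M}\le\frac23(1-r)+\varepsilon$.*

Thus neither constant in (1) can be improved. The bound involves neither the dimensions of the domains nor that of the label, and it requires no smoothness.

By Lemma 1, it suffices to exhibit a good additive approximation of every clipped additive function. The next theorem, proved in Appendix B, gives one explicitly.

**Theorem 2 (Clipping inequality).** *Let $A,B$ be real random variables with maximal correlation at most $r<1$, and put $\lambda=\frac23(1-r)$. Let $Z$ be distributed as the equal mixture of the distributions of $A$ and $B$. Define*

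$$f=T\Big(\frac{A-B}{\lambda}\Big),\qquad \theta(x)=\mathbb E\,T(x-Z),\qquad h=\theta(A)-\theta(B).$$

*Then*

$$\mathbb E[2fh-h^2]\ \ge\ \lambda\,\mathbb E[f^2]. \tag{2}$$

To deduce (1), take $g=\varphi(X_1)+\psi(X_2)$ and set $A=\lambda\varphi(X_1)$ and $B=-\lambda\psi(X_2)$. Then $f=T(g)$ and $h$ is additive, so

$$\|\Pi f\|^2\ge 2\langle f,h\rangle-\|h\|^2\ge\lambda\|f\|^2 .$$

Lemma 1 gives the first inequality in (1), which is trivial when $r=1$. The second follows because $G_*\le c$.

The function $\theta$ is a smoothed rank in the pooled population. Theorem 2 thus says that a clipped difference is well approximated by a difference of ranks. The ranks are smoothed on a scale $1/\lambda$ times the clipping scale, so stronger dependence calls for more smoothing.

We now prove the second part of Theorem 1 and examine several special settings.

### 4.1 An Extremal Example

Let $X_1$ be uniform on $[0,1)$, and let $\delta=1/n$ for an integer $n\ge3$. Let $W$ be independent of $X_1$. With probability $1-r$ it is uniform on $[0,1)$, and it equals each of $\delta$ and $1-\delta$ with probability $r/2$. Set

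$$X_2=X_1+W \bmod 1,\qquad Y=\operatorname{sgn}(X_2-X_1).$$

Conditional expectation from one domain to the other is a convolution on the circle. Its eigenvalues at the nonzero frequencies $j$ are $r\cos(2\pi j/n)$. The maximal correlation is therefore exactly $r$. By Lemma 1, the pairwise distributions determine $Y$ as a function of $X$, and $G_*=1$.

The difference $X_2-X_1$ equals either $W$ or $W-1$. In both cases,

$$Y=2(X_2-X_1)+(1-2W).$$

The variable $1-2W$ has mean zero, is independent of $X_1$, and is independent of $X_2$. It is therefore orthogonal to every additive function. Consequently $\mathbb EY=0$, $\rho_{\rm M}=2(X_2-X_1)$, and

$$G_{\rm M}=1-\mathbb E(1-2W)^2=\tfrac23(1-r)+4r\delta(1-\delta).$$

Letting $n\to\infty$ proves the second part of Theorem 1. For $r=0$ the bound is attained.

Clipping the output of the additive estimator recovers little of the loss. In this example the gain of $T(\rho_{\rm M})$ tends to $\frac{17}{24}(1-r)$.

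### 4.2 Binary Labels

Suppose that $Y=\pm1$ has mean zero. The maximal correlation between $X$ and $Y$ is then $\|\mathbb E[Y|X]\|$. Its minimum over all distributions with the given pairwise marginals, which is the quantity studied in [3], equals $\sqrt{G_*}$. The lower bound of [3] equals $\sqrt{G_{\rm M}}$. For two features, Theorem 1 provides the sharp converse

$$\sqrt{G_{\rm M}}\ \le\ \sqrt{G_*}\ \le\ \sqrt{\frac{3}{2(1-r)}}\,\sqrt{G_{\rm M}} .$$

It holds whether or not the separability condition of [3, 13] is satisfied.

### 4.3 A Domain with Finitely Many Values

Theorem 1 gives little when $r$ is close to one. If one domain is discrete, there is a bound that does not involve $r$. Its proof is in Appendix C.

**Theorem 3 (Finite alphabet).** *If $X_1$ takes at most $m$ values, then for any $X_2$,*

$$G_{\rm M}\ge\frac{2m-1}{m^2}\,G_* .$$

*For every $m$, equality holds in an example with a binary label, $G_*=1$, and $m$ values in each domain.*

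For instance, if one domain is a single bit, then the additive estimator achieves three quarters of the optimal gain.

### 4.4 The Role of the Assumptions

For nonbinary labels, the complete pairwise distributions contain more information than the regression functions and the range. This information can be decisive already for three label values. Let $X_1,X_2$ be independent, each equal to $1$ with probability $1/3$ and to $-1/2$ otherwise, and let $Y=X_1X_2$. Both regression functions vanish, so $\rho_{\rm M}=0$. Under any distribution with the same pairwise marginals, the event $X_1\ne X_2$ forces $Y=-1/2$. This event has probability $4/9=\mathbb P(Y=-1/2)$, so $Y=X_1^2$ on its complement. Hence $Y$ can be predicted without error.

It also matters that gains are measured from the center of the range. Let $X_1,X_2$ be independent Bernoulli variables with mean $q$, and let $Y=\operatorname{sgn}(X_1+X_2-3/2)$. Then $G_*=1$. The additive estimator explains variance $8q^3(1-q)$ out of $\operatorname{Var}Y=4q^2(1-q^2)$, a fraction $2q/(1+q)$. Thus no uniform constant exists if gains are measured from the mean of a very unbalanced label.

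## 5. Regression from Many Independent Domains

The formulation extends to $k$ domains. We are given the distribution of $(X_1,\dots,X_k)$, the $k$ regression functions and $c$, and additive functions have the form $\sum_i\varphi_i(X_i)$. Lemma 1 and its proof are unchanged. Let $\lambda_k$ be the largest constant such that $G_{\rm M}\ge\lambda_kG_*$ whenever the $k$ domains are mutually independent. The following theorem is proved in Appendix D.

**Theorem 4 (Many independent domains).** *For every $k\ge2$,*

$$\frac13+\frac{1}{3\lceil k/2\rceil}\ \le\ \lambda_k\ \le\ \frac{k}{2k-1}.$$

The guarantee of the additive estimator therefore cannot be tripled, however many independent domains are fused. The two bounds agree at $k=2$. We have not determined $\lambda_k$ for $k\ge3$.

The proof applies to $T(ng+\sqrt n)$, which tends to $\operatorname{sgn}g$ as $n\to\infty$, with the convention $\operatorname{sgn}0=1$. It follows that a halfspace under any product distribution has at least one third of its energy in Hoeffding degrees zero and one. The example behind the upper bound shows that improvements on the constant $1/2$ of [7], such as that of [5], cannot extend to all product distributions.

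## 6. Conclusion

We determined how far the multi-domain estimator of [11] can be improved when the label is known to lie in a box. For two domains, the largest possible factor of improvement is $3/(2(1-r))$ in terms of the maximal correlation, and $m^2/(2m-1)$ in terms of the size of one alphabet. For binary labels, these limits apply to every use of the unpaired data. Large factors of improvement thus require domains that are both rich and strongly dependent. For many independent domains the worst factor lies between $2$ and $3$, and its exact value remains open.

## Appendix A. Proof of Lemma 1

For a distribution in $\mathcal F_{\rm b}$, the function $f=\mathbb E[Y|X]$ lies in $\mathcal K$. The minimum-norm property gives $\langle f,\rho_*\rangle\ge\|\rho_*\|^2$. The MSE of $\rho_*$ is therefore

$$c-2\langle f,\rho_*\rangle+\|\rho_*\|^2\le c-\|\rho_*\|^2 .$$

For the converse, note that $\|\rho_*\|^2\le\|f\|^2\le c\le N$. Consider the label $\rho_*(X)$, and a label in $\{-1,1\}^N$ with conditional mean $\rho_*(X)$. Their second moments are $\|\rho_*\|^2$ and $N$, so some mixture of their distributions has second moment $c$. This mixture lies in $\mathcal F_{\rm b}$ and has regression function $\rho_*$. Under it, every predictor has MSE at least $c-\|\rho_*\|^2$. This proves claim 1.

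We turn to claim 2. Its hypothesis extends to vector functions by summing over entries. It extends to the closure of the additive functions because $T$ is Lipschitz. For $\varepsilon>0$, let $f_\varepsilon$ minimize the continuous, strongly convex functional

$$\|f\|^2+\varepsilon^{-1}\|\Pi f-\rho_{\rm M}\|^2$$

over the closed convex set $\mathcal B$ of functions with values in $[-1,1]^N$. Put $g_\varepsilon=(\rho_{\rm M}-\Pi f_\varepsilon)/\varepsilon$. The optimality condition is

$$\langle f_\varepsilon-g_\varepsilon,\,f-f_\varepsilon\rangle\ge0\qquad\text{for all }f\in\mathcal B.$$

Thus $f_\varepsilon$ is the projection of $g_\varepsilon$ onto $\mathcal B$, namely $T(g_\varepsilon)$. Since $g_\varepsilon$ is in the range of $\Pi$, we obtain $\lambda\|f_\varepsilon\|^2\le\|\Pi f_\varepsilon\|^2$.

Comparing $f_\varepsilon$ with $\rho_*$ in the functional gives $\|\Pi f_\varepsilon-\rho_{\rm M}\|^2\le\varepsilon N$. Along some sequence $\varepsilon\to0$, the functions $f_\varepsilon$ therefore converge weakly to an element $f_0$ of $\mathcal K$. By weak lower semicontinuity of the norm,

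$$\lambda\|\rho_*\|^2\le\lambda\|f_0\|^2\le\liminf\|\Pi f_\varepsilon\|^2=\|\rho_{\rm M}\|^2 .$$

For claim 3, the value of $\mathbb E[Yg(X)]$ is constant over $\mathcal F$, so it always equals $\mathbb E|g(X)|$. Together with $|Y|\le1$, this forces $Y=\operatorname{sgn}g(X)$ almost surely. ∎

## Appendix B. Proof of Theorem 2

The proof has three steps. We first bound the integrand from below by squared differences and terms depending on a single variable. We next establish an inequality for three points on the line. Finally, we use the maximal correlation to replace $(A,B)$ by two independent copies of $Z$, where that inequality applies.

For $a,b\in[-1,1]$, write

$$d=|a-b|,\qquad p=ab,\qquad w=w(a,b)=\tfrac12(a^6+b^6),$$

and define

$$D=D(a,b)=\tfrac23(a^2-b^2)^2+\tfrac13\big((a-a^3)-(b-b^3)\big)^2. \tag{3}$$

Let $Q=a^2+ab+b^2$. Using $(a+b)^2=Q+p$ and $d^2Q^2=2w-2p^3$, we find

$$D=d^2\nu,\quad\text{where }\ \nu=\tfrac13(1+2p+Q^2), \tag{4}$$

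$$D-\tfrac23w=\tfrac13d^2(1+2p)-\tfrac23p^3. \tag{5}$$

From (5),

$$d(2-d)-\tfrac23(1-w)-D=\tfrac23(1-d-p)\big(2d-1-p(1-d)-p^2\big), \tag{6}$$

since both sides equal $\frac23(3d-2d^2-1-pd^2+p^3)$. We will also use

$$1-d-p=(1+\min\{a,b\})(1-\max\{a,b\})\ge0,\qquad p\ge-d^2/4. \tag{7}$$

### B.1 A Two-Point Inequality

**Lemma 2.** *Let $0<\lambda\le2/3$ and $s,t\in\mathbb R$. Put $a=T(s)$, $b=T(t)$ and $f=T((s-t)/\lambda)$. Then*

$$2f(a-b)-(a-b)^2-\lambda f^2\ \ge\ D-\lambda w. \tag{8}$$

*Proof.* Since $f(a-b)\ge0$, the left side equals $q(|f|)-d^2$, where $q(u)=2ud-\lambda u^2$. On $[0,1]$, the concave function $q$ is maximized at $\min\{1,d/\lambda\}$. This point is at most $|f|$, because $d\le|s-t|$. Hence $q(|f|)\ge q(1)=2d-\lambda$.

As $w\le1$ and $\lambda\le2/3$, the left side of (8) minus its right side is therefore at least the expression in (6). We distinguish three cases.

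*Case 1: $|s|\ge1$ or $|t|\ge1$.* By (7), $1-d-p=0$, so (6) vanishes.

*Case 2: $d\ge2/3$.* By (7) and $d\le2$, we have $p\in[-d/2,\,1-d]$. The last factor in (6) is concave in $p$. Its values at the two endpoints are

$$-1+\tfrac52d-\tfrac34d^2\qquad\text{and}\qquad-3+6d-2d^2 .$$

Both are concave in $d$ and positive at $d=2/3$ and $d=2$. Hence (6) is nonnegative.

*Case 3: $|s|,|t|<1$ and $d<2/3$.* Now $d=|s-t|$. The claim is immediate if $d=0$, so assume $d>0$ and put $\ell=\max\{\lambda,d\}\le2/3$.

If $\lambda\ge d$, then $q(|f|)=d^2/\lambda$. If $\lambda<d$, then $q(|f|)+\lambda w=2d-\lambda(1-w)\ge d+dw$. In either case,

$$q(|f|)+\lambda w\ge d^2/\ell+\ell w .$$

By (4), with $y=\sqrt w/d$, it suffices to prove

$$1/\ell+\ell y^2\ge1+\nu. \tag{9}$$

Suppose first that $y\le3/2$. The left side of (9) is then nonincreasing in $\ell$ on $(0,2/3]$, so we may take $\ell=2/3$. By (4) and (5), inequality (9) becomes

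$$d^2\big(\tfrac14-p\big)+p^3\ge0 .$$

For $p<0$, this follows from $p^3\ge p\ge-d^2/4$. For $0\le p\le1/4$, it is clear. For $p>1/4$, we use $d\le1-p$ to bound the left side from below by

$$p^3-(1-p)^2\big(p-\tfrac14\big)=\tfrac14(3p-1)^2\ge0 .$$

Suppose next that $y>3/2$. Then $ab>0$, since otherwise $|a|,|b|\le d$ and $y\le d^2<1$. By symmetry, assume $0<a<b$, and write $a=\tau b$. We have $y\ge b^2/(\sqrt2(1-\tau))$. Since $b\le1$,

$$3\nu-1\le b^2\big[2\tau+(1+\tau+\tau^2)^2\big]\le\sqrt2\,y\,\big[2\tau(1-\tau)+(1-\tau^3)(1+\tau+\tau^2)\big].$$

The last bracket is at most

$$2\tau(1-\tau)+1+(\tau-\tau^4)+(\tau^2-\tau^3)\le\tfrac12+1+\tfrac12+\tfrac14=\tfrac94 .$$

As $9\sqrt2/4<10/3$ and $y>3/2$, we obtain

$$1+\nu\le\tfrac43+\tfrac{10}9y\le2y\le1/\ell+\ell y^2 .$$

This proves (9). ∎

### B.2 A Three-Point Inequality

Define the symmetric function

$$\Lambda(a,b)=D-\tfrac23w+a^2+b^2-4ab .$$

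By (5), and then by the identity $(1-a^2)(1-b^2)=(1-p)^2-d^2$,

$$\Lambda(a,b)=\tfrac23\big[(2+p)d^2-3p-p^3\big]=\tfrac43-4p-\tfrac23(1-a^2)(1-b^2)(2+p). \tag{10}$$

**Lemma 3.** *For all real $z_1,z_2,z_3$, with indices taken modulo $3$,*

$$\sum_{i=1}^3\Lambda\big(T(z_{i+1}-z_i),\,T(z_{i+2}-z_i)\big)\ge0 .$$

*Proof.* The sum is symmetric in the three points, so assume $z_1\le z_2\le z_3$. Put $x=T(z_2-z_1)$, $y=T(z_3-z_2)$ and $u=T(z_3-z_1)=\min\{1,x+y\}$. The sum is

$$\Lambda(x,u)+\Lambda(-x,y)+\Lambda(-u,-y).$$

If $x+y\ge1$, then $u=1$. By the second expression in (10), the sum equals

$$\tfrac23(1-x)(1-y)\big[6-(1+x)(1+y)(2-xy)\big].$$

This is nonnegative because $(1+x)(1+y)\le2(1+xy)$ and $(1+xy)(2-xy)\le9/4$.

If $x+y<1$, then $u=x+y$, and the three pairs $(d,p)$ are $(y,xu)$, $(u,-xy)$ and $(x,yu)$. With $\sigma=x^2+xy+y^2$, summing over these pairs gives

$$\sum d^2=2\sigma,\qquad \sum p=\sigma,\qquad \sum pd^2=0,\qquad \sum p^3\le x^3+y^3\le\sigma .$$

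By the first expression in (10), the sum equals $\frac23(\sigma-\sum p^3)\ge0$. ∎

### B.3 Averaging

Put $\gamma=1-r$, so that $\lambda=\frac23\gamma$. Take $Z$ and two copies $Z',Z''$ to be independent of one another and of $(A,B)$.

For a bounded measurable function $u$, let $v_A,v_B$ be the variances of $u(A),u(B)$, and let $\Delta$ be the difference of their means. The definition of maximal correlation gives

$$\mathbb E(u(A)-u(B))^2\ge\Delta^2+\gamma(v_A+v_B).$$

On the other hand, $\mathbb E(u(Z')-u(Z''))^2=v_A+v_B+\Delta^2/2$. Therefore

$$\mathbb E(u(A)-u(B))^2\ge\gamma\,\mathbb E(u(Z')-u(Z''))^2. \tag{11}$$

Now set

$$a=T(A-Z),\quad b=T(B-Z),\quad a'=T(Z'-Z),\quad b'=T(Z''-Z),$$

and $h'=\theta(Z')-\theta(Z'')$. Then $h=\mathbb E[a-b\,|\,A,B]$, and $f$ is a function of $(A,B)$. Using these facts and then Lemma 2 with $s=A-Z$ and $t=B-Z$, we get

$$\begin{aligned}\mathbb E[2fh-h^2-\lambda f^2]&=\mathbb E\big[2f(a-b)-(a-b)^2-\lambda f^2\big]+\mathbb E(a-b-h)^2\\&\ge\mathbb E\,D(a,b)+\mathbb E(a-b-h)^2-\tfrac23\gamma\,\mathbb E\,w(a,b).\end{aligned}$$

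Given $Z=z$, each of the two squares in (3) has the form $(u(A)-u(B))^2$. So does $(a-b-h)^2$, with $u(x)=T(x-z)-\theta(x)$. We may therefore apply (11) to all three. Moreover, $\mathbb E\,w(a,b)=\mathbb E\,w(a',b')$ by the definition of the mixture. Hence

$$\mathbb E[2fh-h^2-\lambda f^2]\ge\gamma\,\mathbb E\big[D(a',b')-\tfrac23w(a',b')+(a'-b'-h')^2\big]. \tag{12}$$

Since $T$ is odd, $\mathbb E\theta(Z)=0$ and $\mathbb E[a'|Z]=\mathbb E[b'|Z]=-\theta(Z)$. The variables $a',b'$ are independent given $Z$, so

$$\mathbb E h'^2=2\,\mathbb E\theta(Z)^2=2\,\mathbb E[a'b'].$$

As $h'=\mathbb E[a'-b'\,|\,Z',Z'']$, it follows that

$$\mathbb E(a'-b'-h')^2=\mathbb E(a'-b')^2-\mathbb Eh'^2=\mathbb E[a'^2+b'^2-4a'b'].$$

The right side of (12) is thus $\gamma\,\mathbb E\Lambda(a',b')$. This is nonnegative by Lemma 3 and the exchangeability of $Z,Z',Z''$, which proves (2). ∎

## Appendix C. Proof of Theorem 3

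Write a scalar additive function as $g=A-B$, where $A$ is a function of $X_1$ with values among $\alpha_1,\dots,\alpha_m$ and $B$ is a function of $X_2$. Let

$$E=\bigcup_{j=1}^m[\alpha_j-1,\alpha_j+1],\qquad \theta(x)=\int_0^x\mathbf 1_E(t)\,dt .$$

Put $f=T(g)$ and $h=\theta(A)-\theta(B)$. The function $h$ is bounded and additive.

If $|A-B|\le1$, then $h=f$. Otherwise $|f|=1$, and $h$ has the sign of $f$. The interval centered at $A$ then covers exactly one unit of the segment between $A$ and $B$, and each other interval covers at most two. Thus $1\le|h|\le2m-1$. In both cases,

$$(h-f)\big((2m-1)f-h\big)\ge0 .$$

As in the usual proof of the Kantorovich inequality, we expand, take expectations and divide by $m^2$. This gives

$$\|\Pi f\|^2\ge2\langle f,h/m\rangle-\|h/m\|^2\ge\frac{2m-1}{m^2}\|f\|^2 .$$

Lemma 1 yields the bound.

For equality, let $X_1$ be uniform on $\{0,2,\dots,2m-2\}$. Independently, let $W$ be uniform on $\{1,2m-1\}$. Put $X_2=X_1+W\bmod 2m$ and $Y=\operatorname{sgn}(X_2-X_1)$. Then $G_*=1$ by Lemma 1, and

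$$Y=\frac{X_2-X_1}{m}+\Big(1-\frac Wm\Big).$$

The last term has mean zero and is independent of each domain separately. Hence $G_{\rm M}=1-(1-1/m)^2=(2m-1)/m^2$. ∎

## Appendix D. Proof of Theorem 4

Let $f=T(\sum_i\varphi_i(X_i))$, and let $f=\sum_{I\subseteq\{1,\dots,k\}}f_I$ be its orthogonal Hoeffding decomposition [2, 9]. Then $\Pi f=\sum_{|I|\le1}f_I$. We group the domains at random, a device also used in the study of noise stability [12].

For a set $S$ of indices, regard $X_S$ and $X_{S^c}$ as two independent domains. The projection onto functions $\varphi(X_S)+\psi(X_{S^c})$ removes exactly those $f_I$ for which $I$ meets both $S$ and $S^c$. Theorem 2 with $r=0$ therefore gives

$$\sum_{I\text{ meets }S\text{ and }S^c}\|f_I\|^2\le\tfrac13\|f\|^2 .$$

Let $n=\lceil k/2\rceil$, and choose $S$ uniformly among the sets of size $n$. A fixed pair of indices is separated with probability

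$$\frac{2n(k-n)}{k(k-1)}=\frac{n}{2n-1}.$$

Every $I$ with $|I|\ge2$ meets both parts with at least this probability. Averaging over $S$, we obtain $\|f-\Pi f\|^2\le\frac{2n-1}{3n}\|f\|^2$, that is,

$$\|\Pi f\|^2\ge\Big(\frac13+\frac1{3n}\Big)\|f\|^2 .$$

Lemma 1 gives the lower bound on $\lambda_k$.

For the upper bound, let the $X_i$ be independent and uniform on $[-1,1]$, and let $Y_j=\operatorname{sgn}\sum_iX_i^{2j+1}$. By Lemma 1, $G_*=1$ for each of these labels. As $j\to\infty$, they converge almost surely, and hence in mean square, to the sign $Y_\infty$ of the coordinate of largest modulus. This limit has mean zero and satisfies

$$\mathbb E[Y_\infty|X_i]=\operatorname{sgn}(X_i)\,|X_i|^{k-1}.$$

For independent domains, the additive projection of a centered variable is the sum of its conditional means [10], and these are orthogonal. Therefore

$$\|\Pi Y_j\|^2\to\|\Pi Y_\infty\|^2=k\,\mathbb E|X_1|^{2k-2}=\frac{k}{2k-1}. \qquad ∎$$
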